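\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}
\renewcommand{\Re}{\operatorname{Re}}

\title{Nested NML codes for vectors containing cluster structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Normalized Maximum Likelihood (NML) model gives a separate code for clustering vectors of length $n$ for every number of clusters. This paper asks when these codes are the levels of a single code for dendrograms. For contiguous clusters with prescribed admissible boundaries we find the exact limit. Nothing is lost when the data alphabet has at most five symbols, while for every larger alphabet the worst-case loss lies between $\frac12\log_2 n-O(1)$ and $\log_2 n$ bits. For arbitrary clusters nothing is lost in the model of Nicorici, Yli-Harja and Astola, nor in its extension to data with at most six symbols, and the logarithmic loss is unavoidable from 26 symbols on. The main tool is a criterion for log-concave cluster weights of negative type. It also gives Gibbs fragmentation processes for the Ewens--Pitman weights with $-3\le\alpha<-1$, a range left open by Berestycki and Pitman and by Goldschmidt, Martin and Span\`o.

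\medskip
\noindent\textbf{Keywords:} minimum description length, normalized maximum likelihood, hierarchical clustering, segmentation, Gibbs fragmentation, negative type.
\end{abstract}

\section{Introduction}

The Minimum Description Length (MDL) principle compares explanations of a data set by the number of bits needed to describe the data with their help~\cite{Rissanen}. Within a model class, the code with the smallest worst-case regret is given by the NML model~\cite{Shtarkov}. In MDL clustering~\cite{Kontkanen} the description includes the clustering vector, which tells which items belong together.

Nicorici {\it et al.}~\cite{Nicorici} normalize the likelihood over the distinct clustering vectors with exactly $m$ clusters, and they compute the normalizing constants for all $m$ by one recursion. The result is a family of $n$ codes for flat clusterings, each of which assumes that the decoder knows $m$. We study how far this can be improved: can the codes themselves be joined into one code for hierarchical clusterings, with no loss at any level? When they can, we call them nested. For nested codes, $m$ need not be transmitted at all within any agreed family of clusterings in which no member refines another.

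In probability, a random dendrogram whose levels have prescribed product-form distributions is called a Gibbs fragmentation. Berestycki and Pitman~\cite[Problem 1]{BP} asked for which cluster weights $w_j$ one exists. They obtained one for $w_j=\prod_{i=2}^j(ic+jb)$, which includes $j!$ and $j^{j-1}$ but not the weights $j^j$ of~\cite{Nicorici}. Goldschmidt {\it et al.}~\cite{GMS} settled the case $w_j=(j-1)!$ and raised the question for the Ewens--Pitman weights $w_j=(1-\alpha)_{j-1}$, where $(\cdot)_j$ is the rising factorial. They noted that the answer is positive at $\alpha=-1$ and negative for some $n$ when $-\alpha$ is large. We know of no published existence result that covers all $n$ for any $\alpha<-1$.

Our main goal is a criterion that reaches $\alpha=-3$ and applies to the NML models. It is proved for contiguous clusters with arbitrary mandatory and forbidden boundaries, and in that setting we show that it cannot be extended to $\alpha<-3$ or to a larger data alphabet. The reduction to a single boundary is the induction of Feder and Mihail~\cite{FM}. The same kind of nesting is known for strongly Rayleigh measures~\cite{BBL}, but we do not assume that property. In the lower bound for arbitrary clusters, the idea of counting small and large clusters separately comes from Canfield's work on the partition lattice~\cite{Canfield}.

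Section 2 defines the loss and section 3 presents the NML models. In section 4 the problem is reduced to an inequality between generating functions, which is proved in section 5. The nested codes are obtained in section 6 and the lower bounds in section 7. Section 8 concludes.

\section{Hierarchical MDL clustering}

As in~\cite{Nicorici}, we identify a clustering vector $\mathbf y^n$ with the partition of $\{1,\ldots,n\}$ that it describes. Its cluster sizes are $h_1,\ldots,h_m$. Let $a_1,a_2,\ldots$ be positive weights, and put $a_j=0$ for $j\le0$. We consider code lengths $\mathcal L(\mathbf y^n|\mathcal M_m)=-\log_2Q_m(\mathbf y^n)$ of two kinds. For \emph{arbitrary clusters} all partitions are admissible, and
\begin{equation}\label{eq:arb}
Q_m(\mathbf y^n)\propto\prod_{i=1}^m h_i!\,a_{h_i}.
\end{equation}
For \emph{contiguous clusters} one is given disjoint sets $I,E\subseteq\{1,\ldots,n-1\}$ of mandatory and optional boundaries, where the boundary $u$ separates item $u$ from item $u+1$. The admissible vectors are the segmentations with boundary set $I\cup S$, where $S\subseteq E$, and
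\begin{equation}\label{eq:con}
Q_m(\mathbf y^n)\propto\prod_{i=1}^m a_{h_i}.
\end{equation}
In both cases $Q_m$ is normalized over the admissible vectors with $m$ clusters.

A \emph{dendrogram} consists of one admissible vector for each possible $m$, each obtained from the previous one by splitting a cluster. For a distribution $P$ on dendrograms, let $P(\mathbf y^n)$ be the probability of passing through $\mathbf y^n$. The \emph{loss} is
\begin{equation}
\Delta=\min_P\,\max_{m,\mathbf y^n}\,\log_2\frac{Q_m(\mathbf y^n)}{P(\mathbf y^n)},
\end{equation}
where $\mathbf y^n$ runs over the admissible vectors with $m$ clusters. Choosing $m$ uniformly, drawing from $Q_m$ and completing the result to a dendrogram shows that $0\le\Delta\le\log_2n$. The codes are \emph{nested} if $\Delta=0$, i.e.\ if some $P$ has all the $Q_m$ as its marginals. For this it is enough to couple each $Q_m$ with $Q_{m+1}$ by one split, because such couplings can be joined into a Markov chain.

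A dendrogram meets a family $\mathcal A$ at most once if no member of $\mathcal A$ refines another. Hence
\begin{equation}\label{eq:kraft}
\sum_m\sum_{\mathbf y^n\in\mathcal A}Q_m(\mathbf y^n)\le2^{\Delta}.
\end{equation}
For nested codes this is Kraft's inequality, with no bits spent on $m$.

For instance, take $n=4$ and the weights $a_j=j^j/j!$ of~\cite{Nicorici}. Then $Q_3$ is uniform on six vectors, while $Q_2$ gives $27/156$ to each vector with sizes $(3,1)$ and $16/156$ to each vector with sizes $(2,2)$. One passes from $Q_3$ to $Q_2$ by joining the two singletons with probability $4/13$, and otherwise joining a random singleton to the pair.

We call the weights \emph{strongly nested} if~\eqref{eq:con} is nested for all $n$, $I$ and $E$. The case $I=\emptyset$, $E=\{1,\ldots,n-1\}$ already implies that~\eqref{eq:arb} is nested, since one can apply the same uniformly random permutation of the items to all levels.

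\section{NML models for encoding clustering vector}

Let each data item take one of $K$ values, with a separate multinomial distribution in each cluster. Let $T(z)=ze^{T(z)}$ be the tree function and $B(z)=1/(1-T(z))=\sum_{j\ge0}j^jz^j/j!$. The sum of the maximized likelihoods of all data in a cluster of size $j$ is
\begin{equation}
c_j(K)=\frac{j!}{j^j}[z^j]B(z)^K.
\end{equation}
Following~\cite{Kontkanen}, we normalize over the data and the clustering vector together. The code length is then $\mathcal L(\mathbf y^n|\mathcal M_m)$ plus the NML code lengths of the data in the separate clusters.

For contiguous clusters the likelihood is the product over the segments, and summing out the data gives~\eqref{eq:con} with $a_j=c_j(K)$. For arbitrary clusters the likelihood has the additional factor $\prod_i(h_i/n)^{h_i}$, and one gets~\eqref{eq:arb} with $a_j=b_j(K)$, where
\begin{equation}
b_j(K)=\frac{j^je^{-j}}{j!}\,c_j(K)=[z^j]B(z/e)^K.
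\end{equation}
The factor $e^{-j}$ does not affect $Q_m$. The case $K=1$ is the model of~\cite{Nicorici}.

From $zB'=B^3-B^2$ one has the recursion of Kontkanen and Myllym\"aki~\cite{KM},
\begin{equation}\label{eq:KM}
c_j(K+2)=c_j(K+1)+\frac jK\,c_j(K),\qquad c_j(1)=1.
\end{equation}
Lagrange inversion gives $[z^j]B^2=\sum_{k\le j}j^k/k!$. With $\rho(s)=(1+s)e^{-s}$, the binomial theorem and integration by parts then yield
\begin{equation}\label{eq:c2}
c_j(2)=j\int_0^\infty\rho(s)^j\,ds=1+\int_0^\infty\bigl(1-\rho(s)^j\bigr)\frac{ds}{s^2}.
\end{equation}
Since $c_j(2)\sim\sqrt{\pi j/2}$, it follows from~\eqref{eq:KM} that, with positive constants depending on $K$,
\begin{equation}\label{eq:asym}
c_j(K)\sim\kappa\,j^{(K-1)/2},\qquad b_j(K)\sim\kappa'j^{(K-2)/2}.
\end{equation}

\section{Generating function}

Let $\nu_k$ be the distribution of $S$ under~\eqref{eq:con} when $|S|=k$. We first show that the weights are strongly nested if
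\begin{equation}\label{eq:one}
\nu_k(w\in S)\le\nu_{k+1}(w\in S)\qquad\text{for all }n,\ I,\ E,\ w\in E\text{ and }k<|E|.
\end{equation}
By Strassen's theorem~\cite{Strassen}, $\nu_k$ and $\nu_{k+1}$ can be coupled by inclusion if the expectations satisfy $\nu_k(F)\le\nu_{k+1}(F)$ for every increasing function $F$. We prove this by induction on $|E|$, as in~\cite{FM}. It is trivial if $k=0$ or $k+1=|E|$. Otherwise, the covariances under $\nu_k$ of $F$ with the events $w\in S$ sum to zero, so $\nu_k(F|w\in S)\ge\nu_k(F|w\notin S)$ for some $w$. Therefore
\[
\nu_k(F)\le\nu_{k+1}(w\in S)\,\nu_k(F|w\in S)+\nu_{k+1}(w\notin S)\,\nu_k(F|w\notin S)\le\nu_{k+1}(F).
\]
The first inequality uses~\eqref{eq:one}. The second is the induction hypothesis, because the conditioning either moves $w$ to $I$ or removes it from $E$.

For polynomials $f=\sum f_iz^i$ and $g=\sum g_iz^i$ with nonnegative coefficients, write $f\preceq g$ if $f_ig_j\ge f_jg_i$ for all $i<j$. This is the likelihood ratio order. It is transitive on nonzero polynomials, and $\{f:f\preceq g\}$ is closed under nonnegative combinations. A nonzero polynomial $r$ is called log-concave if $r\preceq zr$. A nonnegative matrix is TP$_2$ if its $2\times2$ minors are nonnegative. The Cauchy--Binet formula gives the following standard facts~\cite{Karlin}.
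\begin{itemize}
\item[(F1)] Products of TP$_2$ matrices are TP$_2$.
\item[(F2)] If $r$ is log-concave and $f\preceq g$, then $rf\preceq rg$. In particular, products of log-concave polynomials are log-concave.
\item[(F3)] If $L_u\preceq L_{u'}$ for $u<u'$, and if $\xi_u\ge0$, $\eta_u>0$ and $\xi_u/\eta_u$ is nonincreasing, then $\sum\xi_uL_u\preceq\sum\eta_uL_u$.
\end{itemize}

In the rest of this section and in section 5 the weights are log-concave, i.e.\ $a_j^2\ge a_{j-1}a_{j+1}$. Fix $w\in E$, and let $s<w<t$ be its nearest neighbours in $I\cup\{0,n\}$. Put $U=\{s\}\cup(E\cap(s,w))$ and $V=\{t\}\cup(E\cap(w,t))$. The segmentations from $s$ to $u$, counted by their number of clusters, have the generating function
\begin{equation}\label{eq:L}
L_s=1,\qquad L_u=\sum_kL_{u,k}z^k=z\sum_{u'\in U}a_{u-u'}L_{u'}\quad(u\in U\cup\{w\},\ u>s).
\end{equation}
Define $R_v$ in the same way for the segmentations from $v$ to $t$, and let
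\[
g=L_w/z=\sum_{u\in U}a_{w-u}L_u,\qquad \bar g=R_w/z=\sum_{v\in V}a_{v-w}R_v.
\]

The matrix $M=(a_{u-u'})_{u',u}$ on $U\cup\{w\}$ is TP$_2$ by log-concavity, and $L_{u,k}=M^k(s,u)$. For $i<j$ the two rows $M^0(s,\cdot)$ and $M^{j-i}(s,\cdot)$ form a TP$_2$ matrix, since the first is supported on the leftmost point. Multiplying by $M^i$, one has
\begin{equation}\label{eq:chain}
L_u\preceq L_{u'}\preceq zg\qquad(u\le u',\ \ u,u'\in U).
\end{equation}
Summing gives $g\preceq zg$. The same argument shows that the generating function of the segmentations between any two boundaries, with no mandatory boundary in between, is log-concave. The mirror statements hold for the $R_v$ and $\bar g$.

Let $r$ be the product of the generating functions of the other intervals cut out by $I$. The segmentations without $w$ and those with $w$ are generated by $zrG_0$ and $zrG_1$, where
\[
G_0=\sum_{u\in U,\,v\in V}a_{v-u}L_uR_v,\qquad G_1=zg\bar g.
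\]
As $r$ is log-concave, (F2) shows that~\eqref{eq:one} follows from
\begin{equation}\label{eq:goal}
G_0\preceq G_1.
\end{equation}

\section{Nesting criterion}

We derive~\eqref{eq:goal} under either of two conditions. The first covers weights of at most linear growth and the second reaches quadratic growth.

Suppose first that $a_j/j$ is log-convex. Split the weight of the cluster that covers $w$ as
\[
a_{v-u}=\frac{w-u}{v-u}\,a_{v-u}+\frac{v-w}{v-u}\,a_{v-u}.
\]
For fixed $v$, the first term divided by $a_{w-u}$ is nonincreasing in $u$. By (F3), (F2) and the mirror form of~\eqref{eq:chain},
\[
R_v\sum_u\frac{w-u}{v-u}\,a_{v-u}L_u\preceq R_v\,g\preceq z\bar g\,g.
\]
The second term is symmetric, and summing gives~\eqref{eq:goal}.

For the second condition, define on finitely supported real sequences the form
\[
\langle\sigma,\sigma'\rangle=\sum_{u,v}a_{|u-v|}\,\sigma_u\sigma'_v.
\]
The weights are of \emph{negative type} if $\langle\sigma,\sigma\rangle\le0$ whenever $\sum_u\sigma_u=0$. Suppose now that they are of negative type and that $a_j/(j+2)$ is nondecreasing. Then $a_j$ is nondecreasing, and
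\begin{equation}\label{eq:super}
a_i+a_j\le\frac{(i+2)+(j+2)}{i+j+4}\,a_{i+j+2}=a_{i+j+2}\qquad(i,j\ge0).
\end{equation}

We collect the minors that define $\preceq$ in a polynomial of two variables,
\[
[f,g]=\frac{f(z_2)g(z_1)-f(z_1)g(z_2)}{z_1-z_2}=\sum_{0\le i<j}(f_ig_j-f_jg_i)\,\chi_{(i,j)},\qquad
\chi_{(i,j)}=\frac{z_1^jz_2^i-z_1^iz_2^j}{z_1-z_2}.
\]
The $\chi_\lambda$ are the Schur polynomials in two variables. They form a basis of the symmetric polynomials, and a product of two of them is a sum of basis elements by the Clebsch--Gordan formula. Also $z_1z_2\chi_\lambda=\chi_{\lambda^+}$, where $(i,j)^+=(i+1,j+1)$. Write $F^\lambda$ for the coefficient of $\chi_\lambda$ in $F$, and $F\sqsubseteq F'$ if $F^\lambda\le F'^\lambda$ for all $\lambda$. Our goal is $0\sqsubseteq[G_0,G_1]$.

For $u\in U$ let
\[
p_u=[g,L_u],\qquad q_u=[L_u,zg],\qquad H=\sum_uq_u,\qquad D=\sum_ua_{w-1-u}\,q_u,
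\]
and let $\bar p_v,\bar q_v,\bar H,\bar D$ be the mirror quantities. By~\eqref{eq:chain} all $q_u^\lambda$ are nonnegative, while $p_u^\lambda$ can have either sign. Directly from the definitions, $L_u(z_1)g(z_2)=q_u+z_1p_u$ and $L_u(z_2)g(z_1)=q_u+z_2p_u$. Substituting these and their mirror forms in $[L_uR_v,zg\bar g]$, the mixed terms cancel and one has
\begin{equation}\label{eq:key}
[G_0,G_1]=\sum_{u,v}a_{v-u}\,q_u\bar q_v-z_1z_2\sum_{u,v}a_{v-u}\,p_u\bar p_v.
\end{equation}
By~\eqref{eq:super}, $a_{v-u}\ge a_{w-1-u}+a_{v-w-1}$. Therefore
\begin{equation}\label{eq:first}
D\bar H+H\bar D\sqsubseteq\sum_{u,v}a_{v-u}\,q_u\bar q_v.
\end{equation}
It remains to bound the term subtracted in~\eqref{eq:key} by the left side of~\eqref{eq:first}.

Fix $\lambda=(i,j)$. With $g_{-1}=0$,
\[
p_u^\lambda=g_iL_{u,j}-g_jL_{u,i},\qquad q_u^\lambda=L_{u,i}\,g_{j-1}-L_{u,j}\,g_{i-1}.
\]
We claim that
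\begin{equation}\label{eq:pD}
p_u^\lambda\le D^\lambda\qquad(u\in U).
\end{equation}
This is clear if $L_{u,j}=0$. Otherwise let $\tilde g=\sum_{u'\in U}a_{w-1-u'}L_{u'}$, so that $D=[\tilde g,zg]$. By log-concavity and (F3), $\tilde g\preceq g$. Since the weights are nondecreasing and $u\le w-1$, equation~\eqref{eq:L} gives $0<L_{u,j}\le\tilde g_{j-1}\le g_{j-1}$. With $\Gamma=g_ig_{j-1}-g_{i-1}g_j\ge0$ one has
\begin{align*}
g_{j-1}p_u^\lambda&=L_{u,j}\Gamma-g_jq_u^\lambda\le\tilde g_{j-1}\Gamma,\\
g_{j-1}D^\lambda-\tilde g_{j-1}\Gamma&=g_{j-1}(\tilde g_ig_{j-1}-\tilde g_{j-1}g_i)+g_{i-1}(\tilde g_{j-1}g_j-\tilde g_jg_{j-1})\ge0,
\end{align*}
which proves~\eqref{eq:pD}.

Equation~\eqref{eq:L} also gives, for every $u\in U$,
\[
\sum_{u'<u}a_{u-u'}\,p_{u'}^\lambda=g_iL_{u,j+1}-g_jL_{u,i+1}=-q_u^{\lambda^+}.
\]
Regard $p^\lambda=(p_u^\lambda)$ as a sequence supported on $U$. Since $a_0=0$, the last identity and~\eqref{eq:pD} yield
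\begin{equation}\label{eq:energy}
-\langle p^\lambda,p^\lambda\rangle=2\sum_up_u^\lambda q_u^{\lambda^+}\le2D^\lambda H^{\lambda^+}.
\end{equation}

Let $\mathbf 1_w$ be the unit sequence at $w$. If $\langle\sigma,\mathbf 1_w\rangle=0$, then subtracting a multiple of $\mathbf 1_w$ makes the sum of $\sigma$ zero without changing $\langle\sigma,\sigma\rangle$. Hence the form is negative semidefinite on the subspace $\langle\sigma,\mathbf 1_w\rangle=0$. This subspace contains every $p^\lambda$, because $\sum_ua_{w-u}p_u=[g,g]=0$, and likewise every $\bar p^\mu$. The Cauchy--Schwarz inequality and~\eqref{eq:energy} now give
\[
\langle p^\lambda,\bar p^\mu\rangle\le2\sqrt{D^\lambda H^{\lambda^+}\bar D^\mu\bar H^{\mu^+}}\le D^\lambda\bar H^{\mu^+}+H^{\lambda^+}\bar D^\mu.
\]
Multiplying by $z_1z_2\chi_\lambda\chi_\mu=\chi_\lambda\chi_{\mu^+}=\chi_{\lambda^+}\chi_\mu$ and summing over $\lambda$ and $\mu$, one has
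\[
z_1z_2\sum_{u,v}a_{v-u}\,p_u\bar p_v\sqsubseteq D\bar H+H\bar D.
\]
Together with~\eqref{eq:key} and~\eqref{eq:first} this gives~\eqref{eq:goal}. We have proved the following criterion.

\begin{theorem}\label{th:crit}
Positive log-concave weights $a_1,a_2,\ldots$ are strongly nested if either
\begin{itemize}
\item[(A)] $a_j/j$ is log-convex, or
\item[(B)] $a_j/(j+2)$ is nondecreasing and the weights are of negative type.
\end{itemize}
\end{theorem}

\section{Nested codes}

Negative type can be read from the generating function
\[
\Phi(z)=\frac{(1-z)^2}{z}\sum_{j\ge1}a_jz^j.
\]
A finitely supported $\sigma$ with sum zero has the form $\sigma_u=\tau_u-\tau_{u-1}$ with $\tau$ finitely supported. Summation by parts gives
\[
-\langle\sigma,\sigma\rangle=\lim_{\rho\uparrow1}\frac1\pi\int_0^{2\pi}\Re\Phi(\rho e^{i\omega})\Bigl|\sum_u\tau_ue^{iu\omega}\Bigr|^2d\omega.
\]
Thus the weights are of negative type if $\Phi$ is analytic in the open unit disc and $\Re\Phi\ge0$ there. We also use repeatedly that sums, integrals and products of log-convex sequences are log-convex.

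\paragraph{Contiguous clusters.}
Call a positive sequence $f_j$ a \emph{Bernstein sequence} if it is a nonnegative combination, possibly an integral, of $1$, $j$ and $1-\rho^j$ with $0\le\rho<1$. Such a sequence is nondecreasing and concave. It satisfies (A), because $(1-\rho^j)/j=\int_\rho^1t^{j-1}dt$.

For $0\le c\le2$ the product $a_j=(j+c)f_j$ is log-concave, and $a_j/(j+2)$ is nondecreasing. It is a nonnegative combination of $1$, $j$, $j^2$, $1-\rho^j$ and $j(1-\rho^j)$. With $\zeta=(1-z)/(1-\rho z)$, the corresponding functions $\Phi$ are
\[
1-z,\qquad1,\qquad\frac{1+z}{1-z},\qquad(1-\rho)\zeta,\qquad1-\rho\zeta^2.
\]
All have nonnegative real part, because $\zeta$ lies in the disc with diameter $[0,2/(1+\rho)]$ and $4\rho\le(1+\rho)^2$. Thus $(j+c)f_j$ satisfies (B).

By~\eqref{eq:KM} and~\eqref{eq:c2}, $c_j(1)$, $c_j(2)$ and $c_j(3)=c_j(2)+j$ are Bernstein sequences. So is $j/(j+c)=\int_0^1(1-\rho^j)c\rho^{c-1}d\rho$ for $c>0$. From~\eqref{eq:KM} one has
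\[
c_j(4)=(j+2)\Bigl(\frac{c_j(2)}2+\frac j{j+2}\Bigr),\qquad
c_j(5)=\Bigl(j+\frac65\Bigr)\Bigl(\frac{5c_j(2)}6+\frac j3+\frac35\cdot\frac j{j+6/5}\Bigr).
\]
Hence the weights $c_j(K)$ are strongly nested for $K\le5$.

\paragraph{Ewens--Pitman weights.}
For $\beta=-\alpha>0$ these correspond to $a_j=(\beta)_j/j!$. The cases $\beta=1$ and $\beta=2$ are $1$ and $j+1$. For $1<\beta<2$ one has $a_j=1+\mathbb E(\rho+\cdots+\rho^j)$, where $\rho$ has the Beta$(\beta-1,2-\beta)$ distribution, so $a_j$ is a Bernstein sequence. For $2<\beta\le3$ one has
\[
a_j=\frac{j+\beta-1}{\beta-1}\cdot\frac{(\beta-1)_j}{j!},
\]
which is of the form $(j+c)f_j$. Hence the weights are strongly nested for $1\le\beta\le3$.

\paragraph{Arbitrary clusters, $3\le K\le6$.}
The sequence $b_j(1)$ is decreasing and log-convex, since its successive ratios are $(1+1/j)^j/e$. Let $X_j=b_j(2)-b_j(1)$. Since $zB'/B=B^2-B$,
\begin{equation}\label{eq:exp}
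B(z/e)^K=\exp\Bigl(K\sum_{j\ge1}X_j\frac{z^j}j\Bigr),\qquad X_1=\frac1e,\quad X_2=\frac3{e^2}.
\end{equation}
The numbers $b_j(2)$ and $X_{j+1}$ are the integrals of $t^je^{-t}/j!$ over $t>j$ and over $t>j+1$, respectively. Therefore
\begin{align}
X_{j+1}-X_j&=b_j(1)\int_0^1\bigl(1-(1+s/j)^je^{-s}\bigr)\,ds,\label{eq:dX}\\
b_j(2)-b_{j+1}(2)&=b_{j+1}(1)\int_0^1\Bigl(\exp\int_0^s\frac{1-t}{j+1-t}\,dt-1\Bigr)ds.\label{eq:db}
\end{align}

Both factors in~\eqref{eq:dX} are positive and decreasing, so $X_j$ is increasing and concave. For $K\ge3$ one also has $(KX_1)^2\ge KX_2$, so the positive sequence $1,KX_1,KX_2,\ldots$ is log-concave. Bender and Canfield~\cite{BC} proved that the coefficients of an exponential of the form~\eqref{eq:exp} are log-concave under this hypothesis. Thus $b_j(K)$ is log-concave for $K\ge3$.

Expanding the exponential in~\eqref{eq:db} shows that its right side is log-convex in $j$. Summing over the tail, $b_j(2)$ is log-convex. By~\eqref{eq:KM},
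\[
\frac{b_j(3)}j=b_j(1)+\frac{b_j(2)}j,\qquad\frac{b_j(4)}j=b_j(1)+\Bigl(\frac12+\frac1j\Bigr)b_j(2),
\]
so (A) holds for $K=3$ and $K=4$.

We verify (B) for real $K\in[5,6]$, writing $b_j=b_j(K)$. Put $d_0=1$, $d_j=b_j-b_{j-1}$ and $Y_j=KX_j-1$. Multiplying~\eqref{eq:exp} by $1-z$ and differentiating gives $jd_j=\sum_{i=1}^jY_id_{j-i}$. The $Y_i$ increase, with $Y_1\ge\frac12$ and $Y_2\ge1$. Hence all $d_j$ are positive, and
\[
jd_j\ge(j-1)d_{j-1}+\tfrac12d_{j-1},\qquad jd_j\ge b_{j-1}-\tfrac12d_{j-1}.
\]
The first inequality gives $d_j\ge\frac12d_{j-1}$. The second then gives $(j+1)d_j\ge b_{j-1}$, which says that $b_j/(j+2)$ is nondecreasing.

For $|z|=1$, $z\ne1$, one has $|T(z/e)|<1$. Write $1-T(z/e)=re^{i\varphi}$ with $|\varphi|<\pi/2$, and put $s=2r\cos\varphi$. The equation of the tree function gives $1-s+r^2=|T(z/e)|^2=e^{-s}$, that is,
\begin{equation}\label{eq:angle}
\frac1{4\cos^2\varphi}=\frac{e^{-s}-1+s}{s^2}=\int_0^1(1-t)e^{-st}dt.
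\end{equation}
The integral is at most $\frac12$, so $|\varphi|\le\pi/4$. If $r\le1$, then $s\le2$, and~\eqref{eq:angle} gives $\tan|\varphi|\ge1/e>\tan(\pi/10)$. In that case $\pi/2\le K|\varphi|\le3\pi/2$. Thus $r^{-K}\cos K\varphi\le1$ whether or not $r\le1$, and
\[
\Re\Phi(z)=|1-z|^2\bigl(1-r^{-K}\cos K\varphi\bigr)\ge0\qquad(|z|=1,\ z\ne1).
\]

The function $\Phi$ is analytic in the disc and continuous up to the boundary except at $z=1$. With $T=T(z/e)$ one has $1-z=1-Te^{1-T}=O(|1-T|^2)$, so $\Phi=O(|1-z|^{2-K/2})$ near that point. If $K<6$, choose $K/2-2<\theta<1$. For every $\varepsilon>0$ the real part of $\Phi+\varepsilon(1-z)^{-\theta}$ tends to $+\infty$ at $z=1$, so it is nonnegative in the disc by the minimum principle. Letting $\varepsilon\to0$ gives $\Re\Phi\ge0$, and the case $K=6$ follows by continuity in $K$. Hence the weights $b_j(K)$ are strongly nested for $K=3,4,5,6$.

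\paragraph{Arbitrary clusters, $K\le2$.}
These weights are log-convex, so Theorem~\ref{th:crit} does not apply and we construct the coupling directly. Let $Z_m(n)=[z^n](\sum_{j\ge1}a_jz^j)^m$. We need that
\begin{equation}\label{eq:Z}
Z_{m+1}(n)/Z_m(n)\text{ is nondecreasing in }n\ge m.
\end{equation}

For $K=1$ this follows from the recursion of~\cite{Nicorici}. Let $\rho_m$ be the ratio in~\eqref{eq:Z}, with $\rho_m=0$ for $m\ge n$. The identity $zA'=A(1+A)^2$ for $A=B-1$ gives that recursion in the form
\[
m\rho_m(2+\rho_{m+1})=n-m\qquad(1\le m\le n).
\]
Let $\rho'_m$ be the ratio for $n+1$, and let $\delta_m=\rho'_m-\rho_m$. Subtracting the two recursions, one has
\begin{equation}\label{eq:delta}
\delta_m(2+\rho'_{m+1})+\rho_m\delta_{m+1}=1/m\qquad(m\le n).
\end{equation}
Clearly $\delta_m\ge0$ for $m\ge n$. If $m<n$ and $\delta_{m+2}\ge0$, then~\eqref{eq:delta} at $m+1$ gives
\[
\delta_{m+1}\le\frac1{(m+1)(2+\rho'_{m+2})}=\frac{\rho'_{m+1}}{n-m}\le\frac{2+\rho_{m+1}}{n-m}=\frac1{m\rho_m},
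\]
where the second inequality holds because the first gives $\delta_{m+1}\le\frac14$. So $\delta_m\ge0$ by~\eqref{eq:delta}, and~\eqref{eq:Z} follows by downward induction.

For $K=2$ one has $B^2-1=2A+A^2$. By (F2) the polynomials $(2z+z^2)^m$ increase with $m$ in the order $\preceq$. Hence the matrix $(Z_m(n))$ is a product of two TP$_2$ matrices, and~\eqref{eq:Z} holds again.

Consider~\eqref{eq:con} with $I=\emptyset$ and all boundaries optional. We show by induction on $m$, for all $n>m$, that $Q_m$ can be obtained from $Q_{m+1}$ by deleting one boundary. The case $m=1$ is trivial. For $m\ge2$, let $f$ be the distribution of the first boundary under $Q_m$. It is positive on $1\le h\le n-m+1$. Under $Q_{m+1}$, let $f_1$ and $f_2$ be the distributions of the first and second boundaries, and let $k_i$ be that of the second given that the first is $i$. As functions of $h$,
\[
\frac{f_1(h)}{f(h)}\propto\frac{Z_m(n-h)}{Z_{m-1}(n-h)},\qquad\frac{k_i(h)}{f(h)}\propto\frac{a_{h-i}}{a_h},\qquad\frac{f_2(h)}{f(h)}\propto\frac{Z_2(h)}{Z_1(h)}.
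\]
By~\eqref{eq:Z} and log-convexity, the first ratio is nonincreasing, the second is nonincreasing for $h>i$, and the third is nondecreasing. Define the linear operator
\[
\mathcal D\phi(h)=\phi(h)-f(h)\,\frac{\sum_{l\ge h}\phi(l)}{\sum_{l\ge h}f(l)}.
\]
Then $\mathcal Df_1\ge0$, $\mathcal Dk_i(h)\ge0$ for $h>i$, and $\mathcal Df_2\le0$. Put recursively
\[
\tau(h)=\mathcal Df_1(h)+\sum_{i<h}\tau(i)\,\mathcal Dk_i(h).
\]
Replacing $\tau(i)$ by $f_1(i)$ on the right gives $f_1(h)+\mathcal Df_2(h)$. Hence $0\le\tau\le f_1$ by induction on $h$.

If the first boundary is $i$, delete it with probability $\tau(i)/f_1(i)$. Otherwise keep it and apply the induction hypothesis to the items after it. The resulting first boundary has the distribution $\phi=f_1-\tau+\sum_i\tau(i)k_i$. Since $k_i$ is supported on $l>i$,
\[
\mathcal D\phi(h)=\mathcal Df_1(h)-\tau(h)+\sum_{i<h}\tau(i)\,\mathcal Dk_i(h)=0.
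\]
Thus $\phi$ and $f$ have the same hazard rates, and $\phi=f$. In both cases, given the resulting first boundary, the remaining items are divided into $m-1$ clusters according to~\eqref{eq:con}. The result therefore has the distribution $Q_m$.

Collecting the cases, one has the following.

\begin{theorem}\label{th:nested}
For every $n$:
\begin{itemize}
\item[(i)] The NML codes for contiguous clusters are nested for all $I$ and $E$ if $K\le5$.
\item[(ii)] The NML codes for arbitrary clusters are nested if $K\le6$.
\item[(iii)] For $-3\le\alpha\le-1$ the weights $a_j=(-\alpha)_j/j!$ are strongly nested. In particular, a Gibbs fragmentation with $w_j=(1-\alpha)_{j-1}$ exists.
\end{itemize}
\end{theorem}

\section{Lower bound}

Let $a_j\sim\kappa j^\gamma$. In this section $c$ and $C$ are positive constants that depend only on the weights. We look for a statistic $\Psi$ that never decreases when a cluster is split, but whose typical value decreases with $m$. Precisely, suppose that for at least $cn$ consecutive values of $m$,
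\begin{equation}\label{eq:obs}
Q_m\bigl(|\Psi-\psi_m|\le C\sqrt n\bigr)\ge\tfrac12,\qquad\psi_{m+1}\le\psi_m-c.
\end{equation}
Take every $\lceil3C\sqrt n/c\rceil$-th of these levels, and let $\mathcal A$ be the union of the corresponding events in~\eqref{eq:obs}. A member of $\mathcal A$ with more clusters has a strictly smaller value of $\Psi$, so no member refines another. The number of chosen levels is of order $\sqrt n$, and~\eqref{eq:kraft} yields
\begin{equation}\label{eq:lower}
\Delta\ge\tfrac12\log_2n-O(1).
\end{equation}

The concentration in~\eqref{eq:obs} will come from the following fact. Let $(X_i,Y_i)$, $i\le N$, be independent copies of $(X,Y)$, where $X$ is integer valued with span one and $Y\in\{0,1\}$. Let their distribution range over exponential tilts in $X$, with the parameter in a compact subset of the interior of its domain. If $N\mathbb EX$ is an integer and $N$ is large, then
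\begin{equation}\label{eq:conc}
\mathbb P\Bigl(\Bigl|\sum Y_i-N\mathbb EY\Bigr|\le C\sqrt N\ \Big|\ \sum X_i=N\mathbb EX\Bigr)\ge\tfrac12.
\end{equation}
Indeed, by the local limit theorem, uniformly in the parameter, the condition has probability at least $c/\sqrt N$, while the sum of half of the $X_i$ takes any given value with probability $O(1/\sqrt N)$. The conditioning therefore multiplies the probability of an event about either half of the sample by a bounded factor. Chebyshev's inequality for each half gives~\eqref{eq:conc}. Below, $\pi(\mu)$ denotes $\mathbb EY$ as a smooth function of $\mu=\mathbb EX$.

\paragraph{Contiguous clusters, $\gamma>2$.}
Choose $d$ with $a_{2d}>4a_d$. Consider a block of $2\ell$ items with the three optional boundaries $\ell-d$, $\ell$ and $\ell+d$. Give a segmentation of the block with $X$ boundaries a probability proportional to $z^X\prod a_{h_i}$, and let $Y$ indicate that the middle boundary is used. Divide all weights by $a_\ell^2$. Since $a_{\ell\pm d}/a_\ell\to1$ and $a_{2\ell}/a_\ell^2\to0$, for fixed $z>0$ one has
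\[
\lim_{\ell\to\infty}\mathbb EY=\frac{1+2a_dz+a_d^2z^2}{3+(2a_d+a_{2d})z+a_d^2z^2}.
\]
The derivative of this limit at $z=0$ is $(4a_d-a_{2d})/9<0$. So for some fixed $\ell$, $\mathbb EY$ is not a nondecreasing function of $z$. As $\mathbb EX$ increases with $z$, one has $\pi'\le-c$ on some compact interval.

Place $N=\lfloor n/(2\ell)\rfloor$ such blocks in a row, separated by mandatory boundaries, and let any remaining items form one more cluster. Under $\nu_k$ the blocks are independent copies conditioned on $\sum X_i=k$, whatever the value of $z$. Let $\Psi$ count the middle boundaries used. By~\eqref{eq:conc} it is concentrated around $N\pi(k/N)$, and~\eqref{eq:obs} holds.

\paragraph{Arbitrary clusters, $\gamma\ge12$.}
Put $\beta=\gamma+1$. Let $X$ take the value $j\ge1$ with probability proportional to $a_je^{-\varepsilon j}$, and let $Y$ indicate that $X>k$. Under $Q_m$ the cluster sizes, in random order, are $m$ independent copies of $X$ conditioned to have sum $n$.

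Let $\Psi$ be the number of clusters plus the number of clusters larger than $k$. A split cannot decrease it. By~\eqref{eq:conc} it is concentrated around $\psi_m=m(1+\pi(n/m))$. Since $\pi'=\operatorname{Cov}(X,Y)/\operatorname{Var}X$, at $\mu=n/m$ one has
\begin{equation}\label{eq:slope}
\frac{d\psi_m}{dm}=1-\mathbb E\Bigl[\Bigl(\frac{\mu(X-\mu)}{\operatorname{Var}X}-1\Bigr)Y\Bigr].
\end{equation}

Take $k=(\beta+1)/\varepsilon$ and let $\varepsilon\to0$. Then $\varepsilon X$ converges, with all moments, to a Gamma variable $W_\beta$ of shape $\beta$. The right side of~\eqref{eq:slope} tends to $1-\mathbb E(W_\beta-\beta-1)_+$. This expectation is nondecreasing in $\beta$ by Jensen's inequality, because raising $\beta$ adds an independent centred variable to $W_\beta-\beta$. At $\beta=13$ it equals
\[
e^{-14}\sum_{j=0}^{12}(13-j)\frac{14^j}{j!}=1.019\ldots>1.
\]
Fix a small $\varepsilon$ and the corresponding $k$. By continuity,~\eqref{eq:slope} is at most $-c$ for $n/m$ in a fixed interval, and~\eqref{eq:obs} holds.

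With~\eqref{eq:asym} and Theorem~\ref{th:nested} one has the final result.

\begin{theorem}\label{th:lower}
Let $a_j\sim\kappa j^\gamma$. If $\gamma>2$, then for every $n$ there are sets $I$ and $E$ for which the codes~\eqref{eq:con} satisfy~\eqref{eq:lower}. If $\gamma\ge12$, the codes~\eqref{eq:arb} satisfy~\eqref{eq:lower}. In particular:
\begin{itemize}
\item[(i)] For the NML codes with contiguous clusters, $\max_{I,E}\Delta$ is zero if $K\le5$, and it lies between $\frac12\log_2n-O_K(1)$ and $\log_2n$ if $K\ge6$.
\item[(ii)] For the NML codes with arbitrary clusters, $\Delta$ lies between the same two bounds if $K\ge26$.
\item[(iii)] For $\alpha\le-1$, the Ewens--Pitman weights are strongly nested if and only if $\alpha\ge-3$. For integers $K\ge3$, the weights $b_j(K)$ are strongly nested if and only if $K\le6$.
\end{itemize}
\end{theorem}

\section{Concluding remarks}

The NML codes of~\cite{Nicorici} for different numbers of clusters are the levels of one code for dendrograms, and this remains true when data over a small alphabet are included in the normalization. For contiguous clusters the limit is exact. The loss is zero up to five symbols, which includes nucleotide sequences, and its worst case is of order $\log n$ from six symbols on. The obstruction appears as soon as the weights grow with an exponent above two.

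Two questions remain open. We have not decided whether the codes for arbitrary clusters are nested when $7\le K\le25$; Theorem~\ref{th:lower} shows only that this cannot be proved through strong nesting. Also, when the loss is logarithmic, its constant is determined here only within a factor of two.

\end{document}
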